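# Mean-Field Bounds for the Longest Common Subsequence Problem with Arbitrary Letter Frequencies

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Longest Common Subsequence (LCS) problem becomes solvable when the matches between letters are treated as independent. We bound the error of an explicit mean-field formula, uniformly over all finite or countable alphabets and all letter frequencies $w_a$. The setting is that of two independent stationary ergodic sequences with these frequencies, of lengths $N$ and $rN$, whose internal correlations obey two boundedness conditions with a constant $K$. This covers independent letters, and Markov chains with transition probabilities comparable to the $w_a$. We prove that the LCS length divided by $N$ has a limit between $\Gamma(r-C)$ and $\Gamma(r+C)$, where $\Gamma(r)=\inf_{q>0}[rq+\sum_a w_a^2/(q+w_a)]$ and $C$ is a large constant depending only on $K$. Exact large-$r$ asymptotics follow for Zipf frequencies. For equal lengths, fixed $K$ and $\theta=\sum_a w_a^2\to0$, we show that the limit is asymptotic to $2\sqrt\theta$ if and only if $\max_a w_a=o(\sqrt\theta)$. For independent letters we find the order of the correction to $2\sqrt\theta$ for every choice of frequencies.

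## I. Introduction

Let $L_{ij}$ be the length of a longest common subsequence of $(X_1,\dots,X_i)$ and $(Y_1,\dots,Y_j)$. For random sequences the basic quantity is the curve
$$\gamma(r)=\lim_{N\to\infty}L_{N,\lfloor rN\rfloor}/N .$$
When all letters are independent and uniform on $S\ge2$ symbols, $\gamma(1)$ is the Chvátal–Sankoff constant $\gamma_S$ [1], whose value is unknown. The obstacle is that the matches $\{X_i=Y_j\}$ are correlated at all distances. Replacing them by independent events of probability $1/S$ gives the Bernoulli Matching model, with
$$\gamma^B_S(r)=\frac{2\sqrt{rS}-r-1}{S-1},\qquad 1/S\le r\le S, \tag{1}$$
and $\gamma_S^B(r)=\min(1,r)$ otherwise. This was proved by Seppäläinen [2] and derived with a cavity method by Boutet de Monvel [3]. In [4] Boutet de Monvel restored the correlations up to a finite range, and argued that no such truncation captures the leading correction to (1). This raises the question of how large the effect of *all* the correlations can be.

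The closest rigorous result that we know is the theorem of Kiwi, Loebl and Matoušek [5] that $\gamma_S\sim2/\sqrt S$. It concerns independent uniform letters, and its proof uses windows in which almost no letter has two matches. We treat here unequal frequencies, unequal lengths and dependent letters together.

Let $w_a>0$ be a probability distribution on a finite or countable alphabet. Let $X$ and $Y$ be independent stationary ergodic sequences indexed by $\mathbb Z$, both with marginal law $w$. We assume that for some $K\ge1$, almost surely and for every letter $a$:

**(H1)** For $Z=X$ and for $Z=Y$,
$$w_a/K\le\Pr(Z_0=a\mid Z_k,\ k\ne0)\le Kw_a .$$

**(H2)** There are numbers $\psi_k$ with $\sum_{k\ge1}\psi_k\le K$ such that
$$|\Pr(Y_k=a\mid Y_j,\ j\le0)-w_a|\le\psi_kw_a .$$

Independent letters satisfy these conditions with $K=1$. A stationary Markov chain whose transition matrix obeys $\lambda^{-1}\le T(a,b)/w_b\le\lambda$ satisfies them with $K=\lambda^3$. Indeed, the conditional probability of $b$ between $a$ and $c$ is $T(a,b)T(b,c)/T^2(a,c)$, and Doeblin's coupling gives $\psi_k=\lambda(1-1/\lambda)^{k-1}$.

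By Kingman's theorem $\gamma(r)$ exists almost surely and in mean. It is unchanged by shifting either sequence, hence nonrandom. It is concave by superadditivity, nondecreasing, and at most $\min(1,r)$. We compare it with the mean-field curve
$$\Gamma(r)=\inf_{q>0}\Big[rq+\sum_a\frac{w_a^2}{q+w_a}\Big]. \tag{2}$$
All curves are set to $0$ for $r\le0$. Throughout, $C$ denotes a constant that depends only on $K$ and may change from line to line.

**Theorem 1.** *Under (H1) and (H2), for every $r>0$,*
$$\Gamma(r-C)\le\gamma(r)\le\Gamma(r+C).$$
*If the letters of $Y$ are independent, then $\gamma(r)\le\Gamma(r)$.*

Thus all the correlations together amount to a bounded shift of the length ratio, whatever the alphabet and the frequencies. Equal lengths require a finer estimate. Put
$$\theta=\sum_aw_a^2,\qquad\mu=\sum_aw_a^3,\qquad\Lambda=\mu/\theta^{3/2}.$$

**Theorem 2.** *Under (H1) and (H2),*
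$$1-C\Lambda\le\frac{\gamma(1)}{2\sqrt\theta}\le1-\frac\Lambda4+C\sqrt\theta .$$
*The term $C\sqrt\theta$ can be omitted if the letters of $Y$ are independent. Along any family of models with $K$ fixed and $\theta\to0$, one has $\gamma(1)\sim2\sqrt\theta$ if and only if $\max_aw_a/\sqrt\theta\to0$.*

We do not expand around the mean-field model. We keep the true sequences and use the mean-field stationary state as a boundary condition. Such boundary conditions are classical for Hammersley's process [6,7], and variational formulas like (2) are known for solvable growth models with inhomogeneous rates [8,9]. The point here is that the boundary obeys an exact identity for any two sequences (Section II). After drawing consequences of the theorems in Section III, we prove them in Section IV by bounding the two errors that this identity leaves. This needs an estimate on random walks with arbitrary drift, which is proved in the appendix.

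## II. A cavity identity for arbitrary sequences

Choose a fugacity $z_a>0$ for each letter. For a position $i$ we abbreviate $z_{X_i}$ and $w_{X_i}$ to $z_i$ and $w_i$. Given $X$ and $Y$, let $b_1,b_2,\dots$ be independent bits with $\Pr(b_i=1)=z_i/(1+z_i)$. Define
$$W_j(s)=L_{sj}-\sum_{i=1}^sb_i,\qquad M_j=\max_{s\ge0}W_j(s),\qquad d_j(s)=M_j-W_j(s).$$
The sequence $b$ is stationary and ergodic with positive mean, and $L_{sj}\le j$. Hence $W_j(s)\to-\infty$ almost surely, and $0\le M_j\le j$. We call $d_j(s)$ the *deficit* of $s$. The set of *active* positions is
$$A_j=\{i\ge1:\ d_j(i-1)=0,\ b_i=0\}.$$
Let $b^i$ denote $b$ with its $i$-th bit set to $1$, and let $\mathbb E_b$ denote the average over $b$ at fixed $X,Y$.

**Lemma 1.** *(a) The increment $M_{j+1}-M_j$ is $1$ if $X_i=Y_{j+1}$ for some $i\in A_j$, and $0$ otherwise. In the second case $A_j\subset A_{j+1}$.*

*(b) For every function $g\ge0$,*
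$$\mathbb E_b\sum_{i\in A_j}z_i\,g(b^i)=\mathbb E_b\,g(b). \tag{3}$$
*In particular*
$$\mathbb E_b\sum_{i\in A_j}z_i=1,\qquad\mathbb E_b\sum_{i<i'\in A_j}z_iz_{i'}=1. \tag{4}$$

*Proof.* A common subsequence either avoids $Y_{j+1}$ or ends by matching it to some $X_i$. In the latter case it is best to take $s=i$. Therefore
$$M_{j+1}=\max\Big(M_j,\ \max_{i:\,X_i=Y_{j+1}}[W_j(i-1)+1-b_i]\Big).$$
Together with $W_{j+1}\ge W_j$, this gives (a).

Let $\tau-1$ be the last maximizer of $W_j$. Suppose that $i\in A_j$. Setting $b_i=1$ lowers $W_j(s)$ by one for all $s\ge i$ and changes nothing else, so it makes $\tau=i$.

Conversely, suppose that $\tau=i$. Then $b_i=1$, because $L_{sj}$ is nondecreasing in $s$. Also $W_j(s)\le M_j-1$ for all $s\ge i$. Setting $b_i=0$ therefore leaves $M_j$ unchanged and makes $i$ active.

So $b\mapsto b^i$ is a bijection from $\{i\in A_j\}$ to $\{\tau=i\}$, and it multiplies probabilities by $z_i$. Summing over $i$ gives (3). For (4), take $g=1$ and then $g=\sum_{i\in A_j}z_i$, noting that $A_j(b^{i'})=A_j(b)\cap[1,i')$ when $i'\in A_j(b)$. ∎

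The mean-field choice of fugacities is $z_a=w_a/q$, with $q>0$. We write
$$p_a=\frac{w_a}{q+w_a},\qquad P(q)=\sum_aw_ap_a,\qquad\rho(q)=\sum_ap_a^2=-P'(q).$$
As $q$ increases, $\rho$ decreases continuously from the size of the alphabet to $0$, while $q^2\rho(q)$ increases. Since $w_a(1-p_a)=qp_a$, we also have
$$v(q):=\sum_aw_ap_a(1-p_a)=q\rho(q)\le\tfrac14 . \tag{5}$$

Suppose that the letters of $Y$ are independent. With these fugacities, Lemma 1 gives
$$\mathbb E(M_{j+1}-M_j)\le\mathbb E\sum_{i\in A_j}w_i=q .$$
From
$$L_{Nm}\le M_m+\sum_{i=1}^Nb_i \tag{6}$$
we get $\gamma(r)\le P(q)+rq$ for all $q$. This is the last assertion of Theorem 1.

## III. Mean-field curve versus Random String model

When $r$ is smaller than the size of the alphabet, the infimum in (2) is attained where $\rho(q)=r$. The curve then has the parametric form
$$r=\sum_ap_a^2,\qquad1-\Gamma(r)=q\sum_ap_a(1-p_a). \tag{7}$$
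For larger $r$ we have $\Gamma(r)=1$. So for any frequencies on $S$ letters, Theorem 1 places the percolation transition of [3,4], where $\gamma$ reaches $1$, within distance $C$ of $r=S$.

**Uniform frequencies.** Here $\Gamma(r)=2\sqrt{r/S}-r/S$ for $r\le S$. The curve (1) reaches a level $1-y^2\ge1/S$ later than $\Gamma$ does, by the amount
$$2y\big(S-\sqrt{S(S-1)}\big)-y^2\in[0,\tfrac12].$$
At lower levels the delay is between $0$ and $1/S$. Hence, under (H1) and (H2),
$$\gamma_S^B(r-C)\le\gamma(r)\le\gamma_S^B(r+C)\qquad\text{for all }S\ge2,\ r>0 .$$

**Zipf frequencies.** Suppose that $w_a\sim\kappa a^{-\eta}$ as $a\to\infty$, with $\eta>1$. Put $n=(\kappa/q)^{1/\eta}$ and let $q\to0$. By dominated convergence, $\sum_ap_a\sim nI_1$ and $\sum_ap_a^2\sim nI_2$, where
$$I_k=\int_0^\infty\frac{du}{(1+u^\eta)^k},\qquad I_1=\frac{\pi/\eta}{\sin(\pi/\eta)},\qquad I_2=\Big(1-\frac1\eta\Big)I_1 .$$
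Then (7) gives $1-\Gamma(r)\sim qr/(\eta-1)$ and $q\sim\kappa(I_2/r)^\eta$. A bounded shift of $r$ does not affect this behaviour. Under (H1) and (H2) we therefore have
$$1-\gamma(r)\sim\frac{\kappa}{\eta-1}\left(\frac{(\eta-1)\pi}{\eta^2\sin(\pi/\eta)}\right)^{\eta}r^{1-\eta}\qquad(r\to\infty). \tag{8}$$
Mean-field theory thus gives both the exact exponent and the exact amplitude for a *fixed* pair of sources. For example, if $w_a=6/(\pi^2a^2)$, the unmatched fraction of $X$ is asymptotic to $3/(8r)$.

**Equal lengths.** For independent letters, Theorem 2 says that $2\sqrt\theta-\gamma(1)$ lies between two universal positive multiples of $\mu/\theta$. A conjecture of Mainville, recorded in [10], asserts that in this case $\gamma(1)$ is bounded by the uniform constant $\gamma_k$ with $k=\lfloor1/\theta\rfloor$. Since $\theta\le1/k\le2\theta$, applying Theorem 2 to both laws gives
$$\gamma(1)\le\gamma_k+C\theta-\frac{\mu}{2\theta}.$$
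So the conjecture always holds up to a relative error $O(k^{-1/2})$. It holds exactly whenever $\mu/\theta^2$ exceeds a universal constant.

## IV. Accounting for the correlations

Let $G_j$ be the number of $i\in A_j$ with $X_i=Y_{j+1}$. By Lemma 1(a),
$$G_j-\binom{G_j}2\le M_{j+1}-M_j\le G_j. \tag{9}$$
Two effects separate the mean increment from $q$. The letter $Y_{j+1}$ is correlated with $A_j$, and several active positions may carry the same letter.

### A. Memory of the second sequence

The first effect can be absorbed into the fugacities. Put $D=2K^3$ and
$$z_a^\pm=\frac{w_a}q(1+Dw_a)^{\pm1},\qquad p_a^\pm=\frac{z_a^\pm}{1+z_a^\pm},\qquad P^\pm(q)=\sum_aw_ap_a^\pm .$$
Both $P^\pm$ are continuous decreasing bijections from $(0,\infty)$ to $(0,1)$, and $P^-\le P\le P^+$. Multiplying or dividing the odds $p/(1-p)$ by $1+\delta$ moves $p$ by at most $\delta p(1-p)$. Hence
$$|P^\pm(q)-P(q)|\le Dq\sum_aw_ap_a^2\le D\min(q,\theta). \tag{10}$$
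We also note that
$$w_a\le(1+D)\,q\,z_a^\pm . \tag{11}$$

**Lemma 2.** *With the fugacities $z^+$,*
$$\limsup_{m\to\infty}\frac1m\sum_{j<m}\mathbb EG_j\le q+Cq^2 .$$
*With the fugacities $z^-$, the lower limit of the same average is at least $q-Cq^2$.*

*Proof.* Fix $X$, $b$ and a position $i$, and let $\mathbb E_Y$ denote the average over $Y$. The indicator $\chi_j$ of $\{i\in A_j\}$ is a function of $Y_1,\dots,Y_j$. Put $\chi_{-1}=0$ and
$$n_i=\mathbb E_Y\sum_{j=0}^{m-1}\chi_j,\qquad g_i=\mathbb E_Y\sum_{j=0}^{m-1}\chi_j\mathbf 1\{Y_{j+1}=X_i\}.$$
Writing $\chi_j=\sum_{k\le j}(\chi_k-\chi_{k-1})$, we find
$$g_i-w_in_i=\sum_{k=0}^{m-1}\mathbb E_Y\Big[(\chi_k-\chi_{k-1})\sum_{j=k}^{m-1}\big(\mathbf 1\{Y_{j+1}=X_i\}-w_i\big)\Big].$$
Conditioning the $k$-th term on $Y_1,\dots,Y_k$ and using (H2) gives
$$|g_i-w_in_i|\le Kw_i\,\mathbb E_Y\sum_{k=0}^{m-1}|\chi_k-\chi_{k-1}| .$$

The last sum equals $\chi_{m-1}$ plus twice the number of times that $i$ ceases to be active. By Lemma 1(a), this can happen between $j$ and $j+1$ only if $G_j\ge1$. By (H1), that event has conditional probability at most $K\sum_{i'\in A_j}w_{i'}$. Separating the term $i'=i$, we get
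$$|g_i-w_in_i|\le2K^2w_i^2n_i+e_i,$$
where
$$e_i=Kw_i\,\mathbb E_Y\chi_{m-1}+2K^2w_i\sum_{j<m}\mathbb E_Y\Big[\chi_j\sum_{i'\in A_j\setminus\{i\}}w_{i'}\Big].$$

Condition (H1) also gives $g_i\ge w_in_i/K$. Since $\max(1-x,1/K)\ge1/(1+Kx)$ for $x\ge0$, we obtain
$$qz_i^-n_i-e_i\le g_i\le qz_i^+n_i+e_i .$$
Now sum over $i$ and average over $X$ and $b$. For the fugacities $z$ that define $b$, equation (4) gives $\mathbb E\sum_iz_in_i=m$. By (4) and (11), $\mathbb E\sum_ie_i\le Cq+Cq^2m$. The lemma follows. ∎

### B. Repeated letters in the first sequence

In this subsection the fugacities are $z^-$. We fix $j$ and drop it from the notation, and all bounds are uniform in $j$. Let $Z_t$ be the number of $s\ge0$ with $d(s)\le t$.

We generate the bits in two steps. A position carrying the letter $a$ is declared *fair* with probability $2\min(p_a^-,1-p_a^-)$. At a fair position $b_i$ is an unbiased bit, and elsewhere it takes its more likely value. This gives $b$ the correct law.

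By *column $i$* we mean the letter $X_i$, the fairness mark of $i$, and the bit $b_i$. Since $p_a^-(1-p_a^-)\ge p_a(1-p_a)/(1+D)$, conditions (H1) and (11) give, conditionally on $Y$ and all the other columns,
$$\Pr(i\text{ is fair})\ge v/C,\qquad\Pr(X_i=a)\le Kw_a,\qquad\Pr(X_i=a,\ b_i=0)\le Cq. \tag{12}$$
Bounds for two columns follow by applying these in succession.

We use the following resampling device. Replace one or two columns by a fresh sample from their conditional law given the others, and mark the new configuration with a star. It has three properties:

- The starred configuration has the same law as the original one.
- Given the starred configuration, the original values of the resampled columns still obey (12).
- Changing one column moves each $W(s)$ by at most $2$, and hence each deficit by at most $4$.

**Lemma 3.** $\mathbb EZ_8^2\le C/v^2$.

*Proof.* Resample columns $i<i'$. If $d^*(i),d^*(i')\le8$, then $d(i),d(i')\le16$. So (12) gives
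$$(v/C)^2\Pr\big(d(i),d(i')\le8\big)\le\Pr\big(i,i'\text{ are fair},\ d(i),d(i')\le16\big).$$
The sum of the right side over $i<i'$ is at most $\mathbb EF^2$, where $F$ is the number of fair positions with deficit at most $16$.

Condition on $X$, $Y$ and the fair positions $i_1<i_2<\cdots$. Then
$$W(i_x)=f(x)-\sum_{l\le x}b_{i_l},$$
where $f$ is fixed and the $b_{i_l}$ are independent unbiased bits. Apply Lemma 5 of the appendix to the first $n$ fair positions and let $n\to\infty$. This bounds $\mathbb EF^2$ by an absolute constant. Since $v\le1$, the diagonal terms and the site $s=0$ are absorbed in $C/v^2$. ∎

**Lemma 4.** $\mathbb E\binom G2\le C\min(q^2/v,\ \mu/v^2)$.

*Proof.* By (H1) for $Y$, we have $\mathbb E\binom G2\le K\Delta$, where
$$\Delta=\mathbb E\sum_{i<i'\in A}w_i\mathbf 1\{X_i=X_{i'}\}.$$

For the second bound, resample both columns. If $i,i'\in A$, then $d^*(i-1),d^*(i'-1)\le8$. Given the starred configuration, the mean of $w_i\mathbf 1\{X_i=X_{i'}\}$ is at most $K^2\mu$. Therefore $\Delta\le K^2\mu\,\mathbb EZ_8^2\le C\mu/v^2$.

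For the first bound, let $\sigma(i')-1$ be the last maximizer of $W$ on $\{0,\dots,i'-2\}$, for $i'\ge2$. The letter $X_{\sigma(i')}$ depends only on $Y$ and the columns before $i'$. Put
$$g(b)=\#\{i'\ge2:\ d(i'-1)\le1,\ b_{i'}=0,\ X_{i'}=X_{\sigma(i')}\}.$$
If $i<i'$ are both active for $b$, then for $b^i$ we have $\sigma(i')=i$, $d(i'-1)=1$ and $b_{i'}=0$. Hence (11) and (3) give
$$\Delta\le Cq\,\mathbb E\sum_{i\in A}z_i\,g(b^i)=Cq\,\mathbb Eg .$$
Finally, resample column $i'$ in each term of $g$. The last bound in (12) yields $\mathbb Eg\le Cq\,\mathbb EZ_5$, which is at most $Cq/v$ by Lemma 3. ∎

### C. Proof of the theorems

For $0\le\alpha\le1$ let
$$J(\alpha)=\sup_{r>0}\frac{\gamma(r)-\alpha}r .$$
This function is convex and lower semicontinuous with values in $[0,1]$, hence continuous. Every supporting line of $\gamma$ at a point $r>0$ has its intercept in $[0,1]$. Therefore
$$\gamma(r)=\inf_{0<\alpha<1}h(\alpha),\qquad\text{where }h(\alpha)=\alpha+rJ(\alpha)\text{ is convex.} \tag{13}$$

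If $\mathbb Eb_1=\alpha$, then
$$\limsup_{m\to\infty}\mathbb EM_m/m\le J(\alpha). \tag{14}$$
Indeed $s^{-1}\sum_{i\le s}b_i\to\alpha$ almost surely, so for large $m$ only $s\le2m/\alpha$ contributes to $M_m$. By monotonicity, the convergence $L_{\lfloor um\rfloor,m}/m\to u\gamma(1/u)$ is uniform on $0\le u\le2/\alpha$. Since $u\gamma(1/u)-\alpha u\le J(\alpha)$ and $0\le M_m\le m$, inequality (14) follows.

With the fugacities $z^+$, equations (6) and (9) and Lemma 2 show that $\gamma(r)\le P^+(q)+r(q+Cq^2)$ for all $r$. Equivalently,
$$J(P^+(q))\le q+Cq^2. \tag{15}$$
With the fugacities $z^-$, equations (9) and (14) and Lemmas 2 and 4 give
$$J(P^-(q))\ge q-Cq^2-C\min(q^2/v,\ \mu/v^2). \tag{16}$$

*Proof of Theorem 1.* For $q\le1/r$, (10) and (15) give $\gamma(r)\le P(q)+(r+C)q$. For $q>1/r$ this inequality is trivial. Hence $\gamma(r)\le\Gamma(r+C)$.

For the lower bound, suppose first that the alphabet has $S\le r/(2K)$ letters. By (H1), the conditional mean waiting time for the letter $a$ in $Y$ is at most $K/w_a$. The greedy embedding of $X_1,\dots,X_N$ in $Y$ thus uses at most $KSN\le rN/2$ letters on average. So $L_{N,\lfloor rN\rfloor}=N$ with probability at least $1/2$, and $\gamma(r)=1$.

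Otherwise, choose $q_1$ with $\rho(q_1)=r/(2K)$. For $q\le q_1$, equation (5) gives $rq^2\le rq^2/v\le2Kq$. By (10), (15) and (16), there is a constant $C_1=C_1(K)$ such that for all $q\le q_1$,
$$h(P^-(q))\ge P(q)+(r-C_1)q,\qquad h(P^+(q))\le P(q)+(r+C_1)q. \tag{17}$$

Put $q_2=5q_1/6$. Since $q^2\rho(q)$ increases, we have $-P'=\rho\le0.72\,r$ on $[q_2,q_1]$. Thus (17) implies
$$h(P^-(q_1))-h(P^+(q_2))\ge0.28\,r\,q_1/6-2C_1q_1,$$
which is nonnegative when $r\ge43C_1$.

As $P^-(q_1)<P^+(q_2)$, convexity then allows us to restrict the infimum in (13) to $\alpha\ge P^-(q_1)$. These are the values $P^-(q)$ with $q\le q_1$. So (17) gives $\gamma(r)\ge\Gamma(r-C_1)$ for $r\ge43C_1$. The lower bound therefore holds for every $r$ with $C=43C_1$. ∎

*Proof of Theorem 2.* Take $r=1$ and $q_0=\sqrt\theta$. Note that $w_a\le q_0$ for all $a$, and that $\theta\le\mu/\theta=\Lambda q_0$ by the Cauchy–Schwarz inequality. We have
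$$P(q)=\frac\theta q-\sum_a\frac{w_a^3}{q(q+w_a)}. \tag{18}$$
Hence $P(q_0)+q_0\le2q_0(1-\Lambda/4)$. With (10) and (15) this gives the upper bound. When the letters of $Y$ are independent, we use $\gamma\le\Gamma$ instead, and no error term appears.

For $q_0/2\le q\le2q_0$ we have $\rho(q)\ge1/9$, so $v\ge q_0/18$. By (10), (15), (16) and (18), there is a constant $C_2=C_2(K)$ such that on this interval
$$|P^\pm(q)-\theta/q|\le C_2\Lambda q_0,\qquad h(P^-(q))\ge q+\theta/q-C_2\Lambda q_0,$$
and also $h(P^+(q_0))\le(2+C_2\Lambda)q_0$.

Suppose that $C_2\Lambda\le1/4$. Then $P^+(q_0)$ lies strictly between $P^-(2q_0)$ and $P^-(q_0/2)$. The function $h$ is at most $9q_0/4$ at the first of these three points and at least $9q_0/4$ at the other two. By convexity its infimum is attained between the latter two, and so $\gamma(1)\ge(2-C_2\Lambda)q_0$. If $C_2\Lambda>1/4$, the lower bound is trivial with $C=4C_2$.

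The last assertion follows from
$$(\max_aw_a/\sqrt\theta)^3\le\Lambda\le\max_aw_a/\sqrt\theta . \qquad∎$$

## V. Conclusion

The correlations of the LCS problem can be bounded all at once, without truncating their range. Under (H1) and (H2), the letter frequencies alone determine the LCS curve up to a bounded shift of the length ratio. Equation (7) shows why the approximation improves as $r$ grows: the ratio $r=\sum_ap_a^2$ counts the letters that effectively take part in the optimization. At equal lengths the small parameter is $\Lambda$, and in the limit of rare matches the mean-field value $2\sqrt\theta$ fails precisely when one letter carries a non-vanishing share of them.

The constants that come out of the appendix are very large. Our lower bounds therefore give no numerical information for small alphabets, such as the binary one. We have also not determined the value of the shift, and our estimates do not resolve the gap of order $S^{-3/2}$ between $\gamma_S^B(1)$ and $\gamma_S$ observed in [4].

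## Appendix.- Near-maximizers of a random walk with arbitrary drift

The following lemma is proved by a local modification, in the spirit of van den Berg and Kesten [11]. For Gaussian processes, Ota [12] has obtained bounds on the diameter of the set of near-maximizers that are also uniform in the drift. Here we need the cardinality of that set.

Let $\beta_1,\dots,\beta_n$ be independent unbiased bits, let $f$ be any real function on $\{1,\dots,n\}$, and put
$$V(x)=f(x)-\sum_{l\le x}\beta_l,\qquad M=\max_xV(x).$$
Call $x$ a *$t$-maximizer* if $V(x)\ge M-t$, and let $U_t$ be the number of these.

**Lemma 5.** *There is an absolute constant $C_0$ such that $\mathbb EU_t^2\le C_0t^6$ for all integers $t\ge1$, all $n$ and all $f$.*

*Proof.* Let $t\ge8$ and $R=t^3$. Cut $\{1,\dots,n\}$ into consecutive blocks $B_1,B_2,\dots$ of $R$ sites, the last one possibly shorter. For $1\le k<l$, let $E_{kl}$ be the event that $B_{k+1}$ and $B_{l+1}$ both contain a $t$-maximizer. If $H$ blocks other than the first contain one, then $U_t\le R(H+1)$ and $(H+1)^2\le4+8\binom H2$. Hence
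$$a(t):=\frac{\mathbb EU_t^2}{t^6}\le4+8\sum_{k<l}\Pr(E_{kl}). \tag{19}$$
Call a full block *rich* if it contains at least $R/2-t^2$ ones, and *poor* otherwise.

*Poor blocks.* By Hoeffding's inequality a block is poor with probability at most $e^{-2t}$. Replacing its bits by an independent copy changes each difference $V(x)-V(x')$ by at most $R$. So $t$-maximizers become $2R$-maximizers of a walk that is independent of the original bits of that block. Consequently
$$\sum_{k<l}\Pr(E_{kl},\ B_k\text{ or }B_l\text{ poor})\le2e^{-2t}\,\mathbb EU_{2R}^2. \tag{20}$$

*Rich blocks.* Suppose that $E_{kl}$ holds and that $B_k$ and $B_l$ are rich. In each of these two blocks, choose $3t$ of the ones uniformly and change them to zeros.

A resulting block has $y\ge R/2-2t^2$ ones. The probabilities of producing it, summed over its possible antecedents, total at most
$$\binom{R-y}{3t}\Big/\binom{y+3t}{3t}\le\Big(\frac{R-y}y\Big)^{3t}\le\Big(\frac{t+4}{t-4}\Big)^{3t}\le e^{48}.$$
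The image of the restricted probability measure thus has density at most $e^{96}$ with respect to the uniform measure.

Let $V'$ be the new walk and $M'$ its maximum. The difference $V'-V$ is nondecreasing. It is $0$ before $B_k$, at least $3t$ after $B_k$, at most $3t$ before $B_l$, and $6t$ after $B_l$. Therefore $M+5t\le M'\le M+6t$.

Let $T_1$ be the first site where $V'\ge M'-4t$, and $T_2$ the first site where $V'\ge M'-t$. These sites locate the two blocks:

- Before $B_k$ we have $V'\le M\le M'-5t$, while some site of $B_{k+1}$ has $V'\ge M+2t\ge M'-4t$. So $T_1\in B_k\cup B_{k+1}$.
- Before $B_l$ we have $V'\le M+3t\le M'-2t$, while some site of $B_{l+1}$ has $V'\ge M+5t\ge M'-t$. So $T_2\in B_l\cup B_{l+1}$.

Since $T_1$ and $T_2$ depend only on the new configuration, that configuration can arise from at most four pairs $(k,l)$. Hence
$$\sum_{k<l}\Pr(E_{kl},\ B_k\text{ and }B_l\text{ rich})\le4e^{96}. \tag{21}$$

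Combining (19), (20) and (21), we get
$$a(t)\le4+32e^{96}+16e^{-2t}(2t^3)^6\,a(2t^3).$$
Choose an absolute $t_0\ge8$ such that the coefficient of $a(2t^3)$ is at most $1/2$ for all $t\ge t_0$. The supremum of $a(t)$ over $t\ge t_0$ is finite, because $U_t\le n$. It is therefore at most $8+64e^{96}$. For $t<t_0$ we use $U_t\le U_{t_0}$. ∎
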